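# Approximation Analysis of Stochastic Gradient Langevin Dynamics without the Mixing Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Sato and Nakagawa (2014) gave an $O(\epsilon)$ bound on the weak error of stochastic gradient Langevin dynamics (SGLD) with stepsize $\epsilon$ over a fixed time interval. Later bounds hold for all times, but their constants grow with the mixing time. For a multimodal posterior in a region of normalized radius $D$, these constants can be exponential in $D^2$. We show that this loss is unnecessary. In every fixed dimension $d$, and with only a Lipschitz gradient, the weak error is at most $\epsilon$ times a polynomial in $D$, uniformly in time. For posterior averaging we also find the optimal polynomial. When $d\ge3$, the worst-case bias caused by gradient noise of variance $\sigma^2$ has exact order $\epsilon\sigma^2D^d$.

## 1. Introduction

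Many Bayesian posteriors have several modes separated by regions of very low probability. The SGLD algorithm (Welling & Teh, 2011) explores such a posterior with mini-batch gradients and no Metropolis correction, so a constant stepsize $\epsilon$ leaves a bias. Sato and Nakagawa (2014, Theorem 6) bounded the difference between expectations under SGLD and under the Langevin diffusion by $O(\epsilon)$. They worked in one dimension, and their constant depends on the time horizon. A multimodal posterior needs a very long horizon, so this dependence matters.

Later work removed the horizon by using ergodicity. Vollmer et al. (2016) expressed the long-run bias through a Poisson equation; see Ye et al. (2026) for a recent formula of this kind. For strongly log-concave targets with Lipschitz gradient, first-order Wasserstein bounds are due to Pedrotti and Whalley (2026) for exact gradients and to Paulin and Whalley (2026) for SGLD. Nonconvex targets were treated by Raginsky et al. (2017), Cheng et al. (2018) and Majka et al. (2020). The closest result to ours is that of Li and Wang (2025), who reach first order uniformly in time under a log-Sobolev inequality and additional smoothness.

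These nonconvex bounds contain the inverse of a contraction rate, spectral gap or log-Sobolev constant. Suppose that the gradient is $M$-Lipschitz and the drift points inward outside a ball of radius $R$, and put $D=R\sqrt M$. That inverse is then as large as $e^{cD^2}$ already for a double well. With $n$ data points, $D^2$ is typically proportional to $n$, so these bounds require a stepsize exponentially small in $n$. Bounds in Fisher information (Balasubramanian et al., 2022) avoid this factor, but they do not control the weights of the modes.

**Contributions:** We prove two results.

(1) The weak error is $O(\epsilon)$ uniformly in time, with a constant that is polynomial in $D$. For $d\ge3$, the factor $e^{cD^2}$ is replaced by $D^{d+3}$ at every iteration, and by $D^d$ for long-run averages.

(2) The factor $D^d$ is attained, up to a constant, by a potential shaped like a space-filling curve.

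We know of no earlier polynomial bound for this class of posteriors. There is an analogue for finite Markov chains, whose stationary laws are stable under entrywise relative perturbations however slowly they mix (O'Cinneide, 1993; Thiede et al., 2015). Dinner et al. (2020) used this in the analysis of stratified sampling at low temperature. That theory motivated our question, but our proof is different.

## 2. Stochastic Gradient Langevin Dynamics (SGLD)

Write the posterior on $\mathbb R^d$ as $\pi\propto e^{-U}$ with $U=\sum_{i=1}^nU_i$, where the prior is shared among the terms. Let $a=-\nabla U$. Given a random mini-batch $\mathcal S_k$, the algorithm estimates $a(\tilde\theta_k)$ by

$$\tilde a_k=-\frac n{|\mathcal S_k|}\sum_{i\in\mathcal S_k}\nabla U_i(\tilde\theta_k)=a(\tilde\theta_k)+\xi_k .$$

With a standard Wiener process $W$, the update is

$$\tilde\theta_{k+1}=\tilde\theta_k+\epsilon\tilde a_k+\sqrt2\,\big(W((k+1)\epsilon)-W(k\epsilon)\big).\tag{1}$$

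We compare it with the Itô process

$$d\theta(t)=a(\theta(t))\,dt+\sqrt2\,dW(t).\tag{2}$$

## 3. Review of the Langevin Semigroup

### 3.1. Notation

The process (2) has generator $\mathcal L=\Delta+a\cdot\nabla$, semigroup $P_t$ and transition density $p_t(x,y)$. It is reversible with respect to $\pi$. Let $\mu_x$ be the law of $\theta(1)$ given $\theta(0)=x$, and let $\Phi_t$ be the flow of $\dot x=a(x)$. For a probability measure $\mu$, we write $\mu g=\int g\,d\mu$ and $\mathrm{Ent}_\mu(g)=\mu(g\log g)-\mu g\log\mu g$.

### 3.2. Basic Theorems

We use four known results. In this subsection $a$ is $1$-Lipschitz and $C$ depends only on $d$. Statements usually given for smooth $U$ extend to this case by mollification.

**Theorem 1** (Bakry et al., 2014, Sections 4.7, 5.5 and 5.6; Wang, 1997)**.**

*(i) The measure $\mu_x$ satisfies $\mathrm{Var}_{\mu_x}(g)+\mathrm{Ent}_{\mu_x}(g^2)\le C\mu_x|\nabla g|^2$.*

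*(ii) For bounded $g>0$ and $0<t\le1$,*
$$t|\nabla P_tg|^2\le C\,P_tg\,\big(P_t(g\log g)-P_tg\log P_tg\big).$$

*(iii) For $g\ge0$ and $m\ge2$, we have $(\mu_xg)^m\le e^{C|x-y|^2}\mu_y(g^m)$.*

**Theorem 2** (Delarue & Menozzi, 2010, Theorem 1.1, applied to $\theta(t)-\Phi_t(x)$)**.** *For $1/4\le t\le1$,*
$$0<p_t(x,y)\le Ce^{-|y-\Phi_t(x)|^2/C}.$$

**Theorem 3** (Bakry et al., 2008, Theorem 1.4)**.** *Suppose that a $C^2$ function $F\ge1$ satisfies $\mathcal LF\le-F+b\mathbf 1_{\{|x|\le r\}}$. Then the Poincaré constant of $\pi$ is at most $1+Cbr^2\exp(\mathrm{osc}_{\{|x|\le r\}}U)$.*

**Theorem 4** (Liskevich & Perelmuter, 1995)**.** *For $2\le m<\infty$, $P_t$ extends to an analytic semigroup of contractions on $L^m(\pi)$ in the sector $|\arg t|<\arccos(1-2/m)$.*

## 4. Analysis of the SGLD Algorithm by using Convex Functions

### 4.1. Problem Setting

Let $\mathcal F_k$ be the history up to the computation of $\tilde\theta_k$. The increments of $W$ after time $k\epsilon$ are independent of $(\mathcal F_k,\xi_k)$. The noise $\xi_k$ need not come from mini-batches, and its conditional law may depend on the whole history.

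**Assumption 1.** *There are $M,R>0$, $\kappa\ge1$ and $\sigma\ge0$, with $D=R\sqrt M\ge2$, such that the following hold.*

*Initial condition: $\tilde\theta_0=\theta(0)$ and $|\theta(0)|\le R$.*

*Lipschitz condition: $a=-\nabla U$ is $M$-Lipschitz.*

*Dissipativity condition: $a(x)\cdot x\le-\frac M\kappa|x|^2$ when $|x|\ge R$, and $\tilde a_k\cdot\tilde\theta_k\le-\frac M\kappa|\tilde\theta_k|^2$ when $|\tilde\theta_k|\ge R$.*

*Noise condition: $|\tilde a_k|\le\kappa M(R+|\tilde\theta_k|)$, and*
$$\mathbb E[\xi_k|\mathcal F_k]=0,\qquad \mathbb E[|\xi_k|^2|\mathcal F_k]\le\sigma^2(1+|\tilde\theta_k|/R)^2 .$$

Inside the ball of radius $R$, only the Lipschitz condition restricts $U$.

For example, suppose that every $\nabla U_i$ is $M_0$-Lipschitz and satisfies $\nabla U_i(x)\cdot x\ge m_0|x|^2$ for $|x|\ge R$. For mini-batches drawn with replacement, we may take $M=nM_0$, $\kappa=M_0/m_0$ and $\sigma^2=M^2R^2/|\mathcal S|$.

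Define

$$\delta=\epsilon(\sigma^2+MD),\qquad \Gamma=\begin{cases}D^2,&d=1,\\ D^2\log D,&d=2,\\ D^d,&d\ge3.\end{cases}$$

### 4.2. Weak Convergence of SGLD Uniformly in Time

**Theorem 5** (Weak error)**.** *Let Assumption 1 hold. Let $h\in C^1(\mathbb R^d)$ satisfy*
$$|h(x)|+M^{-1/2}|\nabla h(x)|\le(1+|x|/R)^q$$
*for some $q\ge0$. There are $c,C>0$, depending only on $d,\kappa,q$, such that $\delta\Gamma\le c$ implies*

$$\sup_{N\ge0}\big|\mathbb E[h(\tilde\theta_N)]-\mathbb E[h(\theta(N\epsilon))]\big|\le C\,\delta\,\Gamma D^3\tag{3}$$

*and*

$$\limsup_{N\to\infty}\Big|\frac1N\sum_{k<N}\mathbb E[h(\tilde\theta_k)]-\pi h\Big|\le C\,\delta\,\Gamma .\tag{4}$$

Appendix A contains the proof. In the mini-batch example with $d\ge3$, the right side of (4) has order $\epsilon\,(n^2/|\mathcal S|+n^{3/2})\,n^{d/2}$. By (3), a stepsize polynomially small in $n$ keeps SGLD close in law to the diffusion at all times, including the exponentially long times on which it moves between modes.

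The proof rests on the following idea. The error made in one step is controlled by the local oscillation of $P_th$ near the current state. For a function $\varphi$ with $\mathcal L\varphi$ small, we construct a convex function $\psi$ such that $\psi(\varphi(\theta))$ increases on average at a rate at least proportional to the local oscillation of $\varphi$. The slope of $\psi$ is only $O(\Gamma)$, so the oscillation accumulated over a long run is $O(\Gamma)$. This is a multiscale version of the way Tanaka's formula bounds the local time of a bounded martingale.

### 4.3. Optimality

**Theorem 6** (Lower bound)**.** *For each $d\ge1$ there are $\kappa_d,D_d,c_d>0$ with the following property. Let $M,R,\sigma$ satisfy $D\ge D_d$ and $\sigma\le MR$. Then there are smooth functions $U$, $G$ and $h$, independent of $\epsilon$, such that:*

- *Assumption 1 holds with $\kappa=\kappa_d$ and $\xi_k=\pm\sigma\nabla G(\tilde\theta_k)$, where the signs are fair and independent;*
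- *$|h|+M^{-1/2}|\nabla h|\le1$;*
- *the invariant law $\pi_\epsilon$ of (1) satisfies*

$$\lim_{\epsilon\to0}\frac{|\pi_\epsilon h-\pi h|}\epsilon\ge c_d\,\sigma^2D^{\max(d,2)}.\tag{5}$$

Appendix B contains the proof. The example is SGLD with two data terms $(U\pm\sigma G)/2$ and batch size one.

Thus, when $MD\le\sigma^2\le M^2R^2$, the bound (4) is optimal up to a constant for every $d\ne2$, and up to a factor $\log D$ for $d=2$. In the mini-batch example this range is $1\le|\mathcal S|\le D$.

## 5. Conclusion

For dissipative potentials with Lipschitz gradient, we obtained the following.

- The weak error of SGLD is first order for all times. In fixed dimension its constant is polynomial in $D$, even when the mixing time is exponential.
- For $d\ge3$, the worst-case effect of gradient noise on posterior averages is proportional to the normalized volume $D^d$.

These results concern accuracy and do not make mixing faster. We did not track the dependence of $C$ on $d$ and $\kappa$, so bounds based on mixing can be better when $d$ is large compared with $D$. We also leave open whether the factor $D^3$ in (3) and the logarithm for $d=2$ can be removed.

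## A. Proof of Theorem 5

Rescale space by $\sqrt M$ and time by $M$. Then $M=1$, $R=D$ and $\delta=\epsilon(\sigma^2+D)$. We write $f\lesssim g$ for $f\le Cg$, where $C$ depends only on $d,\kappa,q$. By the choice of $c$, both $\delta\Gamma$ and $\epsilon D^3$ are as small as we wish. Put $u_t=P_th-\pi h$.

### A.1. A Priori Bounds

The drift vanishes at a minimizer of $U$, which lies in $\{|x|<D\}$. Hence $|a(x)|\le D+|x|$. Let $\lambda=1/(64\kappa)$.

Given $x=\tilde\theta_k$, the point $y=x+\epsilon\tilde a_k$ satisfies $|y|^2\le(1-\epsilon/\kappa)|x|^2+C\epsilon D^2$. Integrating $e^{4\lambda|\tilde\theta_{k+1}|^2}$ over the Gaussian increment gives

$$(1-16\lambda\epsilon)^{-d/2}\exp\frac{4\lambda|y|^2}{1-16\lambda\epsilon}\le\exp\Big(4\lambda\big(1-\tfrac\epsilon{2\kappa}\big)|x|^2+C\epsilon D^2\Big).$$

By Jensen's inequality and induction,

$$\sup_k\mathbb E\,e^{4\lambda|\tilde\theta_k|^2}\le e^{CD^2}.\tag{6}$$

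The function $F=e^{\lambda|x|^2}$ satisfies $\mathcal LF\le-F+e^{CD^2}\mathbf 1_{\{|x|\le CD\}}$. Hence $P_tF\le F+e^{CD^2}$ and $\pi F\le e^{CD^2}$. By Theorem 3, the Poincaré constant $C_P$ of $\pi$ is at most $e^{CD^2}$.

We use the weight

$$V(x)=\exp\frac{\lambda|x|^2}{16D^2}.$$

It dominates $(1+|x|/D)^q$ up to a constant. Jensen's inequality gives $P_tV^j\lesssim V^j$ for $0\le j\le16$ and all $t\ge0$.

Take $m=C_1D^2$ with $C_1$ large. Integrate Theorem 1(iii) in $y$ against $\pi$ over a ball of radius $CD$ that has mass at least $1/2$. This gives

$$|P_1g(x)|\lesssim e^{C(|x|^2+D^2)/m}\|g\|_{L^m(\pi)}\lesssim V(x)\|g\|_{L^m(\pi)}.\tag{7}$$

Such functions $P_1g$ are $C^2$ by interior parabolic regularity. Fix $t_*=e^{C_0D^2}$, with $C_0\ge1$ large enough that $t_*\ge mC_P$.

**Lemma 1.** *We have $|u_t|\lesssim e^{-t/t_*}V$ for $t\ge0$. For $s\ge2$ and $\tau=(s-1)/(8\sqrt m)$, there are $C^2$ functions $w_0=u_s,w_1,w_2,\dots$ such that*

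$$u_t=\sum_{j\ge0}\Big(\frac{t-s}\tau\Big)^jw_j\quad(s\le t\le s+\tau),\qquad |w_j|+\tau|\mathcal Lw_j|\lesssim2^{-j}e^{-s/(2t_*)}V .$$

*Proof.* Since $|h|^{2m}\le e^{CD^2}F$, we have $\|h\|_{L^{2m}(\pi)}\lesssim1$. Interpolating this with the decay $e^{-t/C_P}$ in $L^2(\pi)$ gives $\|u_t\|_{L^m(\pi)}\lesssim e^{-t/t_*}$. The first claim follows from (7) for $t\ge1$, and from $P_tV\lesssim V$ for $t\le1$.

The sector in Theorem 4 contains the disc with center $t/2$ and radius $t/(2\sqrt m)$. Cauchy's estimate therefore gives

$$\|\mathcal L^ju_t\|_{L^m(\pi)}\lesssim j!\,(2\sqrt m/t)^je^{-t/(2t_*)}.$$

Put $w_j=\tau^jP_1\mathcal L^ju_{s-1}/j!$. By (7), $|w_j|\lesssim4^{-j}e^{-s/(2t_*)}V$. Moreover $\tau\mathcal Lw_j=(j+1)w_{j+1}$, and the stated series is the Taylor series of $u_t$ at $s$. ∎

### A.2. A Local Measure of Oscillation

Let $v$ solve $\partial_tv=\mathcal Lv$ on $[t-r^2/2,t]\times\mathbb R^d$, with $0<r\le1$. Then

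$$|\nabla^2v_t(x)|\lesssim r^{-2}\sup\big\{|v_{t-s}(\Phi_s(x)+z)|:\ 0\le s\le r^2/2,\ |z|\le r\big\}.\tag{8}$$

Indeed, $(s,z)\mapsto v_{t-s}(\Phi_s(x)+z)$ solves a backward heat equation with drift $a(\Phi_s(x)+z)-a(\Phi_s(x))$. After rescaling to a unit cylinder, this drift and its spatial gradient are bounded by $1$. Apply the interior $W^{2,p}$ estimates (Krylov, 2008) first to the solution and then to its gradient, and use Sobolev embedding.

As a first consequence,

$$|\nabla u_t|+\sqrt t\,|\nabla^2u_t|\lesssim(1+|x|/D)^q\lesssim V\qquad(0<t\le4).\tag{9}$$

The gradient bound follows from $|\nabla u_t|\le e^tP_t|\nabla h|$. For the Hessian, apply (8) with $r=\sqrt t/2$ to $u$ minus the constant $u_t(x)$. The supremum is $\lesssim r(1+|x|/D)^q$, because $u_t(x)=\mathbb E\,u_{t-s}(\theta(s))$ and $|\theta(s)-\Phi_s(x)|\lesssim\sup_{[0,s]}|W|$ when $\theta(0)=x$.

Let $C_*$ be $e$ times the constant in Theorem 2. Define

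$$\ell(x,y)=\log\frac{C_*}{p_1(x,y)}\ge1,\qquad K=\ell\,p_1,\qquad \|g\|_x=\inf_{b\in\mathbb R}\int|g(y)-b|\,K(x,y)\,dy .$$

This is a seminorm, and $\|\psi\circ g\|_x\le\mathrm{Lip}(\psi)\|g\|_x$. We have $K\lesssim p_1^{1/2}$. By Hölder's inequality and Theorem 2,

$$\int V(y)^jp_1(x,y)^{1/2}dy\le(P_1V^{4j}(x))^{1/4}\Big(\int p_1(x,y)^{1/3}dy\Big)^{3/4}\lesssim V(x)^j\qquad(0\le j\le4).\tag{10}$$

**Lemma 2.** *If $|g|\le V$, then for all $x,x'$,*

$$|\nabla P_1g(x)|+|\nabla^2P_1g(x)|\lesssim\|g\|_x\lesssim V(x),\tag{11}$$

$$\|g\|_{x'}\lesssim e^{CD|x-x'|+C|x-x'|^2}\|g\|_x+\frac{V(x)+V(x')}{t_*}.\tag{12}$$

*Proof.* Fix $y$. Put $v_t=p_t(\cdot,y)/C_*$ and $\ell_t=\log(1/v_t)$. Theorem 1(ii) with $g=v_{1/4}\le1$ gives $|\nabla v_t|\lesssim v_t\sqrt{\ell_t}$ for $1/2\le t\le1$. Equivalently, $\sqrt{\ell_t}$ is $C$-Lipschitz.

Fix $x$, and let $r=\ell_1(x)^{-1/2}$ and $s\le r^2/2$. Start the diffusion at $x$. With probability at least $1/2$ we have $|\theta(s)-\Phi_s(x)|\le Cr$. By Markov's inequality, $v_{1-s}(\theta(s))\le4v_1(x)$ with probability at least $3/4$. Hence $\ell_{1-s}\ge r^{-2}-\log4$ at some point within distance $Cr$ of $\Phi_s(x)$.

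The Lipschitz bound now gives $\ell_{1-s}(\Phi_s(x)+z)\ge r^{-2}-C$ for all $|z|\le r$. By (8), $|\nabla^2v_1(x)|\lesssim\ell_1(x)v_1(x)$. Thus $|\nabla_xp_1|+|\nabla_x^2p_1|\lesssim K$. Since $P_1$ preserves constants, this and (10) give (11).

For (12), we distinguish two cases. If $\ell(x',y)\ge4\log t_*$, then $K(x',y)\lesssim t_*^{-1}p_1(x',y)^{1/2}$. Otherwise, the Lipschitz bound gives $\ell(x,y)\le\ell(x',y)+E$ with $E=CD|x-x'|+C|x-x'|^2$. Since $\ell e^{-\ell}$ decreases on $[1,\infty)$, we then have $K(x',y)\le e^EK(x,y)$.

The minimizing constant $b$ in $\|g\|_x$ satisfies $|b|\lesssim V(x)$, because $K\ge p_1$. Integrate the two bounds against $|g-b|$ and use (10). ∎

### A.3. The Error of One Step

Since $a$ is only Lipschitz, we first make a small change of variables. The device is related to postprocessed integrators (Vilmart, 2015) and to discrete Poisson correctors (Xin & Zhang, 2026).

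The function $\beta(z)=(1-e^{-z})^{-1}-z^{-1}$ is smooth on $[0,\infty)$ and satisfies

$$\beta(z)=1-\int_0^1e^{-tz}dt+e^{-z}\beta(z).$$

Hence $\beta(|\cdot|^2)$ is the Fourier transform of a signed measure $\nu$ with $\int(1+|z|)\,d|\nu|<\infty$. Indeed, $\nu$ is a Dirac mass, minus an average of heat kernels, plus a Schwartz function. Put $\chi(x)=\epsilon\int a(x+\sqrt\epsilon z)\,\nu(dz)$. The same identity gives

$$(e^{\epsilon\Delta}-I)\chi=\int_0^\epsilon(e^{t\Delta}-I)a\,dt,\qquad \mathrm{Lip}(\chi)\lesssim\epsilon,\qquad|\chi(x)|\lesssim\epsilon(D+|x|).\tag{13}$$

Let $X_k=\tilde\theta_k+\chi(\tilde\theta_k)$. By (6), $\mathbb Ee^{\lambda|X_k|^2}\le e^{CD^2}$. Hence there is a ball $\mathbb B=\{|x|\le C_2D\}$ such that, for all $k$,

$$\mathbb E\,V(X_k)^{16}\lesssim1,\qquad\mathbb E\big[V(X_k)^4;\,X_k\notin\mathbb B\big]\lesssim1/t_* .\tag{14}$$

Define the one-step error $e_k(v)=\mathbb E\,v(X_{k+1})-\mathbb E\,P_\epsilon v(X_k)$.

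**Lemma 3.**

*(i) If $|\nabla v|\le V$, then $|e_k(v)|\lesssim\delta$.*

*(ii) If $|\nabla v|+|\nabla^2v|\le V$, then $|e_k(v)|\lesssim\epsilon\delta$.*

*(iii) If $|g|\le V$, then $|e_k(P_1g)|\lesssim\epsilon\delta\,(\mathbb E\|g\|_{X_k}+1/t_*)$.*

*Proof.* Condition on $\mathcal F_k$. Write $\tilde x=\tilde\theta_k$, $x=X_k$ and $\langle x\rangle=D+|x|$. Let $Z_t=\sqrt2(W(k\epsilon+t)-W(k\epsilon))$ and $Z^*=\sup_{t\le\epsilon}|Z_t|$. Let $Y$ solve (2) from $x$, driven by $Z$.

We have $|Y_t-\tilde x-Z_t|\lesssim\epsilon(\langle x\rangle+Z^*)$ for $t\le\epsilon$, and $|\tilde\theta_{k+1}-\tilde x-Z_\epsilon|\lesssim\epsilon\langle x\rangle$. Therefore

$$X_{k+1}-Y_\epsilon=\epsilon\xi_k+r_1+r_2,\qquad|r_2|\lesssim\epsilon^2(\langle x\rangle+Z^*),$$

where

$$r_1=\chi(\tilde x+Z_\epsilon)-\chi(\tilde x)-\int_0^\epsilon\big(a(\tilde x+Z_t)-a(\tilde x)\big)dt .$$

By (13), $r_1$ has mean zero and $|r_1|\lesssim\epsilon Z^*$.

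Both $X_{k+1}$ and $Y_\epsilon$ lie in the ball with center $x$ and radius $\varrho=C(\epsilon\langle x\rangle+Z^*)$. The supremum of $V$ on this ball has conditional $L^2$ norm $\lesssim V(x)^3$. Since $|X_{k+1}-Y_\epsilon|\lesssim\epsilon(\langle x\rangle+Z^*)$ and $\epsilon D\le\delta$, part (i) follows from (14).

Let $S$ be the supremum of $|\nabla v|+|\nabla^2v|$ on the same ball, and expand $v(X_{k+1})$ around $Y_\epsilon$. Conditionally on $\mathcal F_k$, the noise $\xi_k$ is independent of $(Y_\epsilon,S)$. So $\nabla v(Y_\epsilon)\cdot\xi_k$ has mean zero. In the term $\nabla v(Y_\epsilon)\cdot r_1$ we may subtract $\nabla v(x)\cdot r_1$, which also has mean zero. Hence

$$\begin{aligned}\big|\mathbb E[v(X_{k+1})-v(Y_\epsilon)\,|\,\mathcal F_k]\big|&\lesssim\mathbb E\big[S\,(\varrho|r_1|+|r_2|+\epsilon^2|\xi_k|^2+|r_1|^2+|r_2|^2)\,\big|\,\mathcal F_k\big]\\&\lesssim\epsilon\delta\,(\langle x\rangle/D)^2\,\mathbb E[S^2|\mathcal F_k]^{1/2}.\end{aligned}\tag{15}$$

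Under the hypothesis of (ii), this is $\lesssim\epsilon\delta V(x)^4$, which proves (ii).

For $v=P_1g$, the same bound holds by (11), and we use it when $x\notin\mathbb B$. When $x\in\mathbb B$, we have $\mathbb E[e^{CD\varrho+C\varrho^2}|\mathcal F_k]\lesssim1$ because $\epsilon D^2$ is small. Then (11) and (12) give $\mathbb E[S^2|\mathcal F_k]^{1/2}\lesssim\|g\|_x+1/t_*$. Now (14) and (15) prove (iii). ∎

### A.4. The Convex Function

The next lemma is the source of the factor $\Gamma$.

**Lemma 4.** *Let $\varphi\in C^1$ and $|\varphi|\le V$. There is a convex $\psi\in C^2(\mathbb R)$ with $\psi(0)=0$ and $|\psi'|\lesssim\Gamma$ such that*

$$\|\varphi\|_x\lesssim\mu_x\big(\psi''(\varphi)|\nabla\varphi|^2\big)+1/t_*\qquad\text{for all }x\in2\mathbb B .$$

*Proof.* Let $f$ be $\varphi$ truncated to $[-t_*,t_*]$. Since $|\varphi-f|\le V^2/t_*$, (10) gives $\|\varphi-f\|_x\lesssim1/t_*$ on $2\mathbb B$. Let $b(x)$ be a median of $f$ under $\mu_x$, and put

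$$\eta(x)=\mu_x|f-b(x)|+1/t_* .$$

*Step 1: a bound at one point.* Fix $x$ and write $b=b(x)$, $\eta=\eta(x)$. Put

$$H=\eta+|f-b|,\qquad I_0=\mu_x(|\nabla f|^2/H).$$

Theorem 1(i) gives $\mathrm{Ent}_{\mu_x}(H)\lesssim I_0$.

The function $g=\mathrm{sign}(f-b)(\sqrt H-\sqrt\eta)$ has median zero. Hence $\mu_xg^2\le2\,\mathrm{Var}_{\mu_x}(g)\lesssim I_0$. Also,

$$|f-b|=g^2+2|g|\sqrt\eta\le3g^2+\eta/2 .$$

Integrating this inequality gives $\eta\lesssim I_0+1/t_*$.

We have $\mu_xH\le2\eta$, and $\mu_xe^{\ell(x,\cdot)/2}\lesssim1$ by (10). The variational inequality for entropy now yields

$$\|f\|_x\le\mu_x(H\ell)\le2\,\mathrm{Ent}_{\mu_x}(H)+2\mu_xH\,\log\mu_xe^{\ell/2}\lesssim I_0+1/t_* .$$

It therefore suffices to find a continuous $\psi''\ge0$ with $\int\psi''\lesssim\Gamma$ and

$$\psi''(z)\gtrsim\frac1{\eta(x)+|z-b(x)|}\qquad(x\in2\mathbb B,\ |z|\le t_*).\tag{16}$$

*Step 2: comparing two points.* Suppose that $b(x')\ge b(x)$. Theorem 1(iii) with $m=2$ gives $\mu_x(f\ge b(x'))\ge\frac14e^{-C|x-x'|^2}$. The opposite case is symmetric. Hence

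$$|b(x')-b(x)|\le4e^{C|x-x'|^2}\eta(x).\tag{17}$$

*Step 3: chaining.* Take a root cube that contains $2\mathbb B$ and has side $2^J\lesssim D$. Divide it dyadically down to unit cubes. For a cube $Q$ of side $r_Q$, let $b_Q$ be the value of $b$ at its center, and put

$$\eta_Q=\inf_Q\eta,\qquad\omega_Q(z)=\eta_Q+|z-b_Q| .$$

Let $Q^+$ denote the parent of $Q$. Then $\eta_{Q^+}\le\eta_Q$. By (17), there is $A=A(d)$ such that

$$|b_Q-b_{Q^+}|\le r_Q^{-1}e^{Ar_Q^2}\eta_Q .\tag{18}$$

For a cube $Q$ other than the root, put

$$k_Q(z)=\frac{\mathbf 1\{\omega_Q(z)\le e^{Ar_Q^2}\eta_Q\}}{\omega_Q(z)},\qquad\text{so that}\qquad\int k_Q=2Ar_Q^2 .$$

For the root, put $k_Q(z)=\mathbf 1\{|z|\le t_*\}/\omega_Q(z)$. Its integral is $\lesssim\log t_*\lesssim D^2$. Summing over all cubes,

$$\int\sum_Qk_Q\lesssim D^2+\sum_{j<J}2^{d(J-j)}4^j\lesssim\Gamma .$$

Now fix $x\in2\mathbb B$ and $|z|\le t_*$. For a unit cube $Q_0$ containing $x$, (17) gives $\omega_{Q_0}(z)\lesssim\eta(x)+|z-b(x)|$. If $k_Q(z)=0$, then (18) gives $\omega_{Q^+}(z)\le(1+r_Q^{-1})\,\omega_Q(z)$.

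Go up from $Q_0$ to the first cube $Q$ with $k_Q(z)>0$. Such a cube exists, because the root is one. Since $\prod_j(1+2^{-j})<\infty$, we have $k_Q(z)=1/\omega_Q(z)\gtrsim1/\omega_{Q_0}(z)$. Thus $\sum_Qk_Q$ satisfies (16).

This sum is compactly supported and piecewise continuous. Take for $\psi''$ a continuous majorant with at most twice its integral, and set $\psi(0)=\psi'(0)=0$. ∎

### A.5. The Accumulated Oscillation

**Lemma 5.** *Let $\tau\ge\epsilon$, and let $\varphi\in C^2$ satisfy $|\varphi|+\tau|\mathcal L\varphi|\le V$. For any set $\mathcal I$ of at most $2\tau/\epsilon$ consecutive indices,*

$$\epsilon\sum_{k\in\mathcal I}\mathbb E\|\varphi\|_{X_k}\lesssim\Gamma+\tau/t_* .$$

*Proof.* Take $\psi$ from Lemma 4. Put $\Psi=P_1(\psi\circ\varphi)$ and $I(x)=\mu_x(\psi''(\varphi)|\nabla\varphi|^2)\ge0$. We have

$$\mathcal L(\psi\circ\varphi)=\psi''(\varphi)|\nabla\varphi|^2+\psi'(\varphi)\mathcal L\varphi .$$

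The Itô formula therefore gives

$$P_\epsilon\Psi-\Psi\ge\int_0^\epsilon P_sI\,ds-C\epsilon\Gamma V/\tau .$$

To justify it, localize, and use monotone convergence for the nonnegative term. The other terms are bounded by multiples of $V$ and are uniformly integrable.

Let $x\in\mathbb B$ and $s\le\epsilon$. With probability at least $1/2$, the diffusion from $x$ is within distance $1/D$ of $x$ at time $s$. By Lemma 4 and (12), $P_sI(x)\ge c_1\|\varphi\|_x-C/t_*$ for a constant $c_1>0$. Outside $\mathbb B$ we use $I\ge0$, (11) and (14). This gives

$$\mathbb E(P_\epsilon\Psi-\Psi)(X_k)\ge c_1\epsilon\,\mathbb E\|\varphi\|_{X_k}-C\epsilon(\Gamma/\tau+1/t_*).$$

On the other hand, $|\psi\circ\varphi|\lesssim\Gamma V$ and $\|\psi\circ\varphi\|_x\lesssim\Gamma\|\varphi\|_x$. Lemma 3(iii) gives

$$|e_k(\Psi)|\le C\epsilon\,\delta\Gamma\,(\mathbb E\|\varphi\|_{X_k}+1/t_*).$$

Choose $c$ in Theorem 5 so that $C\delta\Gamma\le c_1/2$. Then

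$$\mathbb E\Psi(X_{k+1})-\mathbb E\Psi(X_k)\ge\tfrac12c_1\epsilon\,\mathbb E\|\varphi\|_{X_k}-C\epsilon(\Gamma/\tau+1/t_*).$$

Sum over $k\in\mathcal I$. The left side telescopes, and $|\mathbb E\Psi(X_k)|\lesssim\Gamma$ for every $k$. ∎

### A.6. Proof of (3)

By (9), (11) and Lemma 1, $|\nabla u_t|\lesssim V$ for all $t\ge0$. Replacing $\tilde\theta_0$ and $\tilde\theta_N$ by $X_0$ and $X_N$ therefore costs $O(\epsilon D)$. Hence

$$\mathbb Eh(\tilde\theta_N)-\mathbb Eh(\theta(N\epsilon))=\sum_{k<N}e_k(u_{t_k})+O(\delta),\qquad t_k=(N-1-k)\epsilon .$$

By (9) and Lemma 3(i) and (ii),

$$\sum_{k:\,t_k<3}|e_k(u_{t_k})|\lesssim\delta+\epsilon\delta\sum_{k:\,0<t_k<3}t_k^{-1/2}\lesssim\delta .\tag{19}$$

For $t_k\ge3$, write $u_{t_k}=P_1u_{t_k-1}$. Lemma 1 and Lemma 3(iii) give

$$|e_k(u_{t_k})|\lesssim\epsilon\delta\big(\mathbb E\|u_{t_k-1}\|_{X_k}+e^{-t_k/t_*}/t_*\big).$$

The exponential terms sum to $O(\delta)$.

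For the remaining terms, put $s_0=2$, $\tau_i=(s_i-1)/(8\sqrt m)$ and $s_{i+1}=s_i+\tau_i$. Note that $\tau_i\ge\epsilon$. On $[s_i,s_{i+1})$, Lemma 1 gives $\|u_t\|_x\le\sum_j\|w_j\|_x$. Apply Lemma 5 to a suitable multiple of each $w_j$ and sum over $j$:

$$\epsilon\sum_{k:\,t_k-1\in[s_i,s_{i+1})}\mathbb E\|u_{t_k-1}\|_{X_k}\lesssim e^{-s_i/(2t_*)}(\Gamma+\tau_i/t_*).$$

Since $s_i-1=(1+1/(8\sqrt m))^i$, we have

$$\sum_ie^{-s_i/(2t_*)}\lesssim\sqrt m\log t_*\lesssim D^3,\qquad\sum_i\frac{\tau_i}{t_*}e^{-s_i/(2t_*)}\lesssim1 .$$

This proves (3). ∎

### A.7. Proof of (4)

We use a Poisson equation, as in Mattingly et al. (2010). Let $\varphi=\int_2^\infty u_t\,dt$. Then $\varphi\in C^2$, $|\varphi|\lesssim t_*V$ and $|\mathcal L\varphi|=|u_2|\lesssim V$. Apply Lemma 5 to $\varphi/(Ct_*)$ with $\tau=t_*$, on successive blocks of indices. This gives

$$\limsup_{N\to\infty}\frac1N\sum_{k<N}\mathbb E\|\varphi\|_{X_k}\lesssim\Gamma .\tag{20}$$

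By Lemma 3(iii),

$$\mathbb EP_1\varphi(X_{k+1})-\mathbb EP_1\varphi(X_k)=-\int_0^\epsilon\mathbb Eu_{3+s}(X_k)\,ds+O\big(\epsilon\delta(\mathbb E\|\varphi\|_{X_k}+1)\big).\tag{21}$$

Let $k_0=\lceil3/\epsilon\rceil$. Lemma 1 gives $|\partial_tu_t|\lesssim DV$ for $t\ge2$. Combining this with (19), for $0\le s\le\epsilon$ we get

$$\mathbb Eu_{3+s}(X_k)=\mathbb Eu_{k_0\epsilon}(X_k)+O(\delta)=\mathbb Eh(\tilde\theta_{k+k_0})-\pi h+O(\delta).$$

Sum (21) over $k<N$ and divide by $N\epsilon$. The left side tends to zero as $N\to\infty$, and (20) gives (4). ∎

## B. Proof of Theorem 6

By scaling, it suffices to treat one value of $M$ for each $d$.

### B.1. Reduction to a Poisson Equation

The potentials below are smooth, with bounded derivatives of every order $\ge2$. The function $h$ has bounded derivatives and $\pi h=0$. The field $v=\nabla G$ satisfies $|v|\le1$ and is supported in $\{|x|<R\}$. Since $\sigma\le MR$, the conditions on $\tilde a_k$ and $\xi_k$ in Assumption 1 follow from those on $a$ when $\kappa\ge2$.

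For small $\epsilon$, the chain has a positive continuous transition density and satisfies the Lyapunov inequality leading to (6). It therefore converges to a unique invariant law $\pi_\epsilon$. By (4), $\pi_\epsilon\to\pi$ weakly as $\epsilon\to0$. By (6), $\pi_\epsilon V^{16}$ stays bounded, where $V$ is the weight of Appendix A in the original units.

Let $\varphi=\int_0^\infty P_th\,dt$, so that $-\mathcal L\varphi=h$. We use the standard bias expansion (Talay & Tubaro, 1990; Vollmer et al., 2016). In this paragraph, constants may depend on $U,G,h,\sigma$. Lemma 1 gives $\varphi=O(V)$. By interior Schauder estimates on balls of radius $1/(1+|x|)$, each derivative of $\varphi$ is $O(V^2)$. Taylor's formula gives

$$\mathbb E[\varphi(\tilde\theta_{k+1})\,|\,\tilde\theta_k=x]-\varphi(x)=-\epsilon h+\epsilon^2\Big(\mathcal A\varphi+\frac{\sigma^2}2v^\top\nabla^2\varphi\,v\Big)+O(\epsilon^{5/2}V^8),$$

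where $\mathcal A\varphi=\frac12a^\top\nabla^2\varphi\,a+a\cdot\nabla\Delta\varphi+\frac12\Delta^2\varphi$. Integrating against $\pi_\epsilon$, we obtain

$$\lim_{\epsilon\to0}\frac{\pi_\epsilon h}\epsilon=\pi(\mathcal A\varphi)+\frac{\sigma^2}2\,\Xi,\qquad\Xi=\pi(v^\top\nabla^2\varphi\,v).$$

The first term does not depend on $G$. So either for the given $G$ or for $G=0$, the limit has modulus at least $\sigma^2|\Xi|/4$. It remains to construct examples with $|\Xi|\gtrsim D^{\max(d,2)}$. From now on, implied constants depend only on $d$.

### B.2. Dimension One

Let $M=1$. Fix a smooth even double well $U_0$ with $|U_0''|\le1$. We take it quadratic at infinity, with nondegenerate minima at $\pm1/2$ and no other critical point except $0$. Put $U(x)=D^2U_0(x/D)$ and $h(x)=\frac12\tanh x$.

Write $\pi$ also for the density. The current $j=\pi\varphi'$ equals $-\int_{-\infty}^xh\,d\pi$. For large $D$, we have $j\ge1/8$ and $U'\gtrsim D$ on $[-3D/8,-D/8]$. Let $v$ be supported in this interval and equal to $1$ on its middle half. Since $\pi\varphi''=U'j-h\pi$, we get $\Xi\gtrsim D^2$.

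### B.3. Dimension at Least Two

Extra noise on one side of a barrier pushes mass across it (Büttiker, 1987; Landauer, 1988). We place order $R^d$ such barriers in series along a single valley.

*The valley.* Let $\mathcal N=2^{dJ}$. The discrete Hilbert curve is a nearest-neighbor path through all points of $\{0,\dots,2^J-1\}^d$ that visits each dyadic subcube in one stretch (Alber & Niedermeier, 2000). Stretch every coordinate by the map $\iota$ defined by

$$\iota(0)=0,\qquad\iota(i)-\iota(i-1)=10(1+\nu_2(i)),$$

where $2^{\nu_2(i)}$ is the largest power of two dividing $i$. Note that $\iota(i)\le20i$.

Call the resulting vertices $z_1,\dots,z_{\mathcal N}$. Let $\mathcal C$ be the polygonal path through them, and put $r(x)=\mathrm{dist}(x,\mathcal C)$. Choose the largest $J$ for which $\mathcal C\subset\{|x|\le R/8\}$. Then $\mathcal N\asymp R^d$, and $\{r\le t\}$ has volume $\lesssim\mathcal N(1+t)^d$.

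Vertices from different dyadic cubes of side $2^j$ are at least $10(1+j)$ apart. The distance between two edges of a rectangular grid is attained at endpoints. Hence

$$\text{two edges of }\mathcal C\text{ at distance at most }t\text{ have indices differing by at most }Ce^{Ct}.\tag{22}$$

*The potential and the noise.* Near the midpoint of each edge, use the coordinate $s$ along the path and the transverse coordinate $x^\perp$. The cylinders $\{|s|\le1,\ |x^\perp|\le2\}$ are disjoint, and $r=|x^\perp|$ within distance $0.1$ of each of them.

Fix a smooth cutoff $\zeta(x^\perp)$, equal to $1$ for $|x^\perp|\le1$ and supported in $|x^\perp|<2$. Fix $\alpha,g\in C_c^\infty(-1,1)$ with

$$\gamma=\int g'(s)^2\alpha'(s)\,ds>0,\qquad|\nabla(g\zeta)|\le1 .$$

Let $\rho$ be an even mollifier supported in the ball of radius $0.1$. For a constant $H\ge1$ chosen below, put

$$U=H\,\rho*r+\sum_{\text{edges}}\alpha(s)\zeta(x^\perp)+\rho*(|\cdot|-R/4)_+^2,\qquad G=\sum_{\text{edges}}g(s)\zeta(x^\perp).$$

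The Hessian of $U$ is bounded by a number $M\ge2$ that depends only on $d$ and $H$. For large $R$, we have $\nabla U(x)\cdot x\ge|x|^2$ on $\{|x|\ge R\}$. So Assumption 1 holds with $\kappa=M$. Since $|\rho*r-r|\le0.1$ and $\rho*r\ge0$, we also have $\int e^{-U}\lesssim\mathcal N$.

*The test function.* Put

$$h=c_He^U\Big(\sum_{k>\mathcal N/2}\rho(\cdot-z_k)-\sum_{k\le\mathcal N/2}\rho(\cdot-z_k)\Big).$$

Here $c_H>0$ depends only on $d$ and $H$, and is chosen so that $|h|+|\nabla h|\le1$. Clearly $\pi h=0$.

Write $\|\cdot\|$ for the norm of $L^2(e^{-U}dx)$. Pair $z_k$ with $z_{k+\mathcal N/2}$, and integrate $\nabla(\rho*\varphi)$ along $\mathcal C$ between them. Since $U\le0.2H+C$ on $\{r\le0.1\}$,

$$\|\nabla\varphi\|^2=\int h\varphi\,e^{-U}\lesssim c_H\mathcal N\int_{\{r\le0.1\}}|\nabla\varphi|\lesssim c_H\mathcal N^{3/2}e^{0.1H}\|\nabla\varphi\|.\tag{23}$$

*The effect of the noise.* Integration by parts gives

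$$\int v^\top\nabla^2\varphi\,v\,e^{-U}=\int B\cdot\nabla\varphi\,e^{-U},\qquad B=vv^\top\nabla U-\mathrm{div}(vv^\top),\qquad|B|\lesssim H .$$

Consider the tube $\{r<1\}$. There $B$ vanishes outside the cylinders. Inside a cylinder, it points along the path and has component $g'^2\alpha'-(g'^2)'$, whose integral over $s$ is $\gamma$. Hence $B=\nabla w_0$ in the tube, for a function $w_0$ equal to $\gamma k$ near $z_k$.

Extend $w_0$ to $\mathbb R^d$ by taking its value at a measurably chosen nearest point of $\mathcal C$. This agrees with $w_0$ in the tube. By (22), the oscillation of $w_0$ on the unit ball around $x$ is $\lesssim e^{Cr(x)}$.

Let $\vartheta$ be a Lipschitz function of $r$, equal to $0$ for $r\le0.8$ and to $1$ for $r\ge0.9$. Put $w=(1-\vartheta)w_0+\vartheta\,\rho*w_0$. Then $w$ is bounded and Lipschitz. The difference $B-\nabla w$ vanishes for $r<0.8$ and is $\lesssim He^{Cr}$ elsewhere. For large $H$,

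$$\|B-\nabla w\|^2\lesssim H^2\int_{\{r\ge0.8\}}e^{Cr-H(r-0.1)}\,dx\lesssim H^2e^{-0.7H}\mathcal N .\tag{24}$$

Finally,

$$\int\nabla w\cdot\nabla\varphi\,e^{-U}=\int wh\,e^{-U}=c_H\gamma\mathcal N^2/4 .$$

By (23), (24) and the Cauchy–Schwarz inequality,

$$\int v^\top\nabla^2\varphi\,v\,e^{-U}\ge c_H\mathcal N^2\big(\gamma/4-CHe^{-H/4}\big).$$

Fix $H=H(d)$ so that the bracket is at least $\gamma/8$. Dividing by $\int e^{-U}\lesssim\mathcal N$ gives $\Xi\gtrsim\mathcal N\asymp D^d$. ∎
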